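# Which Boltzmann Machines Are Learnable: Real-Valued Units Remove the Parity Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted Boltzmann machine (RBM) is a basic latent variable model. With binary visible units its parameters are not identifiable, and learning the dependencies among $d$ visible units is as hard as sparse parity with noise. Algorithms whose exponent of $d$ does not grow with the degree have needed restrictions on the signs of the weights or on the number of nearby hidden units. We show that these obstacles come from the finiteness of the alphabet. When the visible units range over a bounded infinite set, every RBM with bounded degree and weights bounded away from zero and infinity can be learned from $O(\log d)$ samples in $O(d^2\log d)$ time. The algorithm recovers the number of hidden units, the bipartite graph and all parameters. It needs no assumption on signs, rank, genericity or correlation decay. Conversely, the parity barrier holds for every fixed finite alphabet. We also recover all layers of a bounded-degree deep Boltzmann machine with real-valued units and well-conditioned weights, in polynomial time with an exponent independent of degree and depth.

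## 1 Introduction

Restricted Boltzmann machines [24, 16] explain the dependencies among observed variables by a layer of hidden ones, and they are the building block of deep Boltzmann machines [21]. Their visible units are often real-valued [27, 3], because data such as pixel intensities lie in an interval.

Let $\nu$ be a known probability measure on $[-1,1]$ that is not a point mass. An RBM with visible units $x\in[-1,1]^d$ and hidden units $h\in\{-1,1\}^m$ is the distribution

$$
P(dx,h)\propto\exp\big(c^\top x+x^\top Wh+b^\top h\big)\prod_{i=1}^d\nu(dx_i).\tag{1}
$$

The binary RBM has $\nu$ uniform on $\{-1,1\}$. The truncated exponential units of [3] have $\nu$ uniform on an interval. The learner sees i.i.d. copies of $x$ and does not know $m$. We ask whether an RBM of degree $\Delta$ can be learned in time $C\cdot d^{O(1)}$, where $C$ may depend on $\Delta$ and on the size of the weights, but the exponent may not.

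For binary units, Bresler, Koehler and Moitra [6] gave a negative answer under the hardness of sparse parity with noise. They also gave a nearly quadratic algorithm for ferromagnetic RBMs. Later work relaxed the sign condition [13], or allowed arbitrary signs with an exponent that grows with the local complexity of the model [5, 14]. These algorithms learn the visible marginal and do not recover the hidden units. We know of no earlier algorithm with a fixed exponent for arbitrary bounded-degree RBMs, for any $\nu$.

In this work we settle the question for every $\nu$.

- If $\nu$ has infinite support, the whole RBM can be recovered in $O(d^2\log d)$ time (Theorem 3). If the hidden units are separated from one another, the parameter error decays at the rate $n^{-1/2}$ up to logarithms (Theorem 8).
- If $\nu$ has finite support, the parity barrier holds (Theorem 1).
- If all units are real-valued and the weights are well-conditioned, every layer of a deep Boltzmann machine can be recovered (Theorem 9).

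Section 2 reviews earlier guarantees and explains the role of the alphabet. Section 3 states the results and the algorithm, and Section 4 concludes. The proofs are in the appendix.

## 2 A Revisit of Boltzmann Machine Learning

Write $w_k$ for the $k$-th column of $W$. Summing out $h$ in Eq. (1) gives the visible density

$$
f(x)\propto e^{c^\top x}\prod_{k=1}^m\cosh(w_k^\top x+b_k).\tag{2}
$$

This is a Markov random field whose order is the largest hidden degree. Its *Markov graph* joins two visible units if they are dependent given all the other visible units. General algorithms for discrete fields of order $t$ take time $d^{\Theta(t)}$ [17, 15], although the exponent can be made constant if one observes a Glauber trajectory [12]. Work on continuous fields [22, 20, 23] treats fully observed models and fits a coefficient for every candidate interaction.

Hidden units add a second difficulty, which is cancellation. Two hidden units with weights $(1,1)$ and $(1,-1)$ contribute

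$$
\cosh(x_1+x_2)\cosh(x_1-x_2)=\tfrac12(\cosh 2x_1+\cosh 2x_2).
$$

This is constant on $\{-1,1\}^2$, so binary data carry no trace of either unit. Sign conditions exclude such cancellations [6, 13]. Guarantees for other latent models rely on large girth and correlation decay [1], or on random weights in a directed network [2].

On $[-1,1]^2$ the same expression is not a product, and the two units are detectable. We show that this always happens. Every marginal density of the RBM extends to an entire function. The growth of a two-variable marginal far outside the square tells whether the two variables share a hidden unit. The complex zeros of a local marginal then give the weights. A large alphabet lets us evaluate these functions where no sample falls.

Each of these tools has precedents. Stable polynomial extrapolation of analytic functions is studied in [9]. The piecewise linear limit of the binary RBM is the tropical model of [8]. Uniqueness of the weights of a tanh network is due to Sussmann [25], and Fefferman [11] reads the weights from complex singularities. Here we need quantitative versions that work from samples, with constants independent of $d$.

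## 3 Main Results

Fix known numbers $0<\alpha\le1\le\lambda$. We call a machine *$(\lambda,\alpha)$-bounded* if:

- at every unit, the absolute values of the bias and of the incident weights sum to at most $\lambda$;
- every nonzero weight has absolute value at least $\alpha$;
- every hidden unit has a neighbor in the layer below.

Put $\Delta\triangleq\lceil2\lambda/\alpha\rceil$, which bounds every degree. We write $\mathrm{poly}(\Delta)$ for $\Delta^{O(1)}$ with an absolute exponent. Recovery is always up to permuting hidden units within a layer and flipping their signs.

The *field* $z_i\in[-\lambda,\lambda]$ of unit $i$ is its bias plus the weighted sum of its neighbors. Given the other layers, the units of one layer are independent. A unit with base measure $\nu$ and field $z$ has law

$$
\nu_z(da)\triangleq e^{za}\nu(da)/Z(z),\qquad Z(z)\triangleq\int e^{za}\nu(da)\in[e^{-\lambda},e^{\lambda}].
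$$

Running times count real arithmetic operations and evaluations of elementary functions, of $Z$, and of the moments of $\nu$.

### 3.1 Limitation of Finite Alphabets

In *sparse parity with noise* we receive samples of $y\in\{-1,1\}^d$ with mass proportional to $1+\kappa\prod_{i\in T}y_i$, and we must find the set $T$ of size $t$. The label of the usual formulation is one of the coordinates. For fixed $\kappa\in(0,1)$ the problem is conjectured to need time $d^{\Omega(t)}$, and this is a theorem for statistical query algorithms [4].

**Theorem 1.** *Let $\nu$ have finite support. For every $t\ge2$ and $\kappa\in(0,1)$ there are $\lambda,\alpha$ and a randomized coordinatewise map with the following property. For every multiple $d$ of $t$ and every $T$, the map sends a sparse parity sample to a sample of a $(\lambda,\alpha)$-bounded RBM whose Markov graph is the clique on $T$.*

The binary case is due to [6]. Theorem 1 shows that no fixed number of levels is enough for all degrees. We measure the richness of $\nu$ as follows.

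**Definition 2.** Let $\tau_K$ be the minimum of $\int q^2d\nu$ over monic polynomials $q$ of degree $K$.

The sequence $\tau_K$ is nonincreasing, and $\tau_K>0$ exactly when the support has more than $K$ points. For a standardized variable, $\tau_2$ is the moment invertibility constant of Lin et al. [19]. The recurrences of the Legendre and discrete Chebyshev polynomials give $\tau_K\ge6^{-K}$ when $\nu$ is uniform on $[-1,1]$, or on an equally spaced grid from $-1$ to $1$ with at least $2K$ points.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. Let $\epsilon\in(0,\alpha/2]$ and $K=\lceil\Delta^{C_0}\log(2/\epsilon)\rceil$, and suppose $\tau_K>0$. Given*

$$
n=Q\log(d/\eta),\qquad Q=(2^K/\tau_K)^{\mathrm{poly}(\Delta)}
$$

*samples of any $(\lambda,\alpha)$-bounded RBM, Algorithm 1 runs in time $O(Qd^2n)$. With probability at least $1-\eta$ it returns the exact number of hidden units, the exact bipartite graph, and every entry of $W,b,c$ within $\epsilon$.*

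For the uniform measures above, $Q=(2/\epsilon)^{\mathrm{poly}(\Delta)}$. In particular, $\mathrm{poly}(\Delta)$ equally spaced levels suffice to find the graph. The hidden layer may be wider than the visible layer, and hidden units may have parallel or identical weights.

### 3.2 Learning by Density Extrapolation

For a set $S$ of units in one layer, the density of $x_S$ with respect to $\nu^S$ is the restriction of the entire function

$$
f_S(\zeta)\triangleq\mathbb E\prod_{i\in S}\frac{e^{\zeta_iz_i}}{Z(z_i)},\qquad\zeta\in\mathbb C^S.
$$

Let $q_k$ be the monic orthogonal polynomials of $\nu$, so that $\int q_k^2d\nu=\tau_k$. Define

$$
\Phi_\zeta(a)\triangleq\sum_{k=0}^K\frac{q_k(\zeta)q_k(a)}{\tau_k},\qquad
\hat f_S(\zeta)\triangleq\hat{\mathbb E}\prod_{i\in S}\Phi_{\zeta_i}(x_i),
$$

where $\hat{\mathbb E}$ replaces each monomial by an estimate of its mean. For visible units we use the sample mean.

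**Lemma 4.** *Let $|S|=s$, $R\ge1$, $K\ge30\lambda R$ and $\tau_K>0$. Suppose the mean of every monomial in $x_S$ of degree at most $K$ in each variable is estimated within $\xi$. Then for all $\|\zeta\|_\infty\le R$,*

$$
|\hat f_S(\zeta)-f_S(\zeta)|\le s(2e^{2\lambda R})^s2^{-K}+\big(2(4R)^K/\tau_K\big)^s\xi.
$$

Next let $y$ be the vector of all units adjacent to $S$, and write $z_S=c_S+Ay$. Define

$$
g_S(a)\triangleq c_S^\top a+\|A^\top a\|_1.
$$

**Lemma 5.** *Let $\beta\in[0,1]$. Suppose the base measure of each unit in $y$ gives mass at least $p$ to both $[-1,-1+\beta]$ and $[1-\beta,1]$. Then for $a\in[-1,1]^S$ and $R\ge1$,*

$$
\big|R^{-1}\log f_S(Ra)-g_S(a)\big|\le s\lambda\beta+s\Delta\big(3\lambda+\log(1/p)\big)/R.
$$

*For binary neighbors the bound is at most $4s\lambda\Delta/R$.*

The growth rate $g_S$ is a sum of absolute values, so hidden units cannot cancel in it. It also does not depend on how the hidden units are correlated. For two visible units, the identity $|u+v|+|u-v|=2\max\{|u|,|v|\}$ gives

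$$
T_{ij}\triangleq\frac12\sum_{a\in\{\pm e_i,\pm e_j\}}g_{\{i,j\}}(a)-\frac14\sum_{a\in\{-1,1\}^2}g_{\{i,j\}}(a)=\sum_k\min\{|W_{ik}|,|W_{jk}|\}.\tag{3}
$$

Thus $T_{ij}\ge\alpha$ if $i$ and $j$ share a hidden unit, and $T_{ij}=0$ otherwise.

Now fix a visible unit $u$. Let $S$ consist of $u$ and the units that share a hidden unit with it, so $|S|\le\Delta^2$. Write a point as $(\zeta,r)$, where $\zeta$ is the $u$-coordinate, and put $\varphi_k(r)=b_k+\sum_{i\in S\setminus\{u\}}w_{k,i}r_i$. The factors of Eq. (2) that involve $x_u$ depend only on $x_S$. Hence

$$
\frac{f_S(\zeta,r)}{f_S(0,r)}=\rho_\theta(\zeta,r)\triangleq e^{c_u\zeta}\prod_{k:\,w_{k,u}\ne0}\frac{\cosh(w_{k,u}\zeta+\varphi_k(r))}{\cosh\varphi_k(r)}.\tag{4}
$$

The local parameter $\theta$ consists of $c_u$ and the list of pairs $(w_k,b_k)$ adjacent to $u$. We choose their signs so that $w_{k,u}>0$.

Let $\Theta_u$ be the compact set of all candidates for $\theta$. A candidate has $|c_u|\le\lambda$ and at most $\Delta$ pairs $(w,b)\in\mathbb R^S\times\mathbb R$. Each pair satisfies $w_u\ge\alpha$ and $\|w\|_1+|b|\le\lambda$, and its nonzero weights have absolute value at least $\alpha$. Put

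$$
R\triangleq64\Delta^2,\qquad\Omega\triangleq\{\zeta\in\mathbb C:|\zeta|\le R\}\times[-1,1]^{S\setminus\{u\}}.
$$

**Lemma 6.** *For $\epsilon\in(0,1]$ there is $\delta=\epsilon^{2\Delta}e^{-\mathrm{poly}(\Delta)}$ with the following property. If $\theta,\tilde\theta\in\Theta_u$ and $|\rho_\theta-\rho_{\tilde\theta}|\le\delta$ on $\Omega$, then the two lists have the same length, and $\|\theta-\tilde\theta\|_\infty\le\epsilon$ after reordering.*

This leads to Algorithm 1, in which $\delta_1=\delta e^{-\mathrm{poly}(\Delta)}$ is sufficiently small.

---

**Algorithm 1.** Learning an RBM by density extrapolation

1. For every pair $i\ne j$, compute $\hat T_{ij}$ from Eq. (3), with $R^{-1}\log\hat f_{\{i,j\}}(Ra)$ in place of $g_{\{i,j\}}(a)$.
2. For every $u$, set $S=\{u\}\cup\{j:\hat T_{uj}>\alpha/2\}$ and $\hat\rho(\zeta,r)=\hat f_S(\zeta,r)/\hat f_S(0,r)$.
3. For every $u$, choose $\hat\theta_u$ in a $\delta_1$-net of $\Theta_u$ to minimize the maximum of $|\rho_\theta-\hat\rho|$ over a $\delta_1$-net of $\Omega$.
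4. From each $\hat\theta_u$, output the visible bias and those hidden units whose support has smallest index $u$.

---

Theorems 1 and 3 together classify all base measures.

**Corollary 7.** *Assume that sparse parity with noise needs time $d^{\Omega(t)}$. Then the Markov graphs of $(\lambda,\alpha)$-bounded RBMs can be learned in time $C(\lambda,\alpha,\nu)\,d^{O(1)}$ if and only if $\nu$ has infinite support.*

The power of $1/\epsilon$ in Theorem 3 depends on $\Delta$. It becomes $2$ when the hidden units are separated.

**Theorem 8.** *Let $\nu$ have infinite support. Suppose a $(\lambda,\alpha)$-bounded RBM satisfies $\|(w_k,b_k)\pm(w_l,b_l)\|_\infty\ge\gamma>0$ for all $k\ne l$ and both signs. Then the recovery guarantee of Theorem 3 can be achieved with*

$$
n=C\epsilon^{-2}\log\frac d{\epsilon\eta}
$$

*samples in time $C(d^2\log(d/\eta)+dn)$, where $C=C(\lambda,\alpha,\gamma,\nu)$. In particular, an RBM within total variation distance $\epsilon$ of the truth can be found in time $\tilde O(d^3/\epsilon^2)$.*

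### 3.3 Deep Boltzmann Machines

A deep Boltzmann machine has a visible layer $x^0\in[-1,1]^d$ and hidden layers $x^1,\dots,x^L$ of unknown widths. We give every unit the base measure $\nu$. The density is proportional to

$$
\exp\Big(\sum_{\ell=0}^L(c^\ell)^\top x^\ell+\sum_{\ell=1}^L(x^{\ell-1})^\top W^\ell x^\ell\Big).
$$

Lemmas 4 and 5 apply to any layer whose moments we can estimate, and they reveal the weights above that layer. Those weights in turn give access to the moments of the next layer.

**Theorem 9.** *Let $\nu$ be symmetric, with infinite support containing $\pm1$. Consider a $(\lambda,\alpha)$-bounded deep Boltzmann machine with $\|W^\ell y\|_\infty\ge\gamma\|y\|_\infty$ for all $\ell$ and $y$, where $\gamma>0$. For every $\epsilon>0$ there is an algorithm that uses $C\log d$ samples of $x^0$ and time $Cd^{O(1)}$. With probability at least $1-1/d$ it returns all layer widths, the exact graph, and all weights and biases within $\epsilon$. Here $C=C(\lambda,\alpha,\gamma,L,\epsilon,\nu)$ and the exponent is absolute.*

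The constants in Theorems 8 and 9 come from compactness arguments, and we do not bound them explicitly.

## 4 Conclusion

Under the sparse parity conjecture, bounded-degree RBMs can be learned with a fixed exponent exactly when the visible alphabet is infinite. In that case the hidden layer itself can be recovered in nearly quadratic time, and the method extends to deep machines with real-valued units. The guarantees concern the dependence on $d$, and the constants are too large for the algorithm to be practical. It remains open to find the best dependence on $\lambda/\alpha$, and to treat deep machines whose layers grow in width.

## Appendix A. Preliminary

We use four standard facts.

**Orthogonal polynomials** [26]. If $\tau_k>0$, all roots of $q_k$ lie in $[-1,1]$.

**Interpolation remainder** [7]. Let $F$ be entire, and let $p$ of degree at most $K$ agree with $F$ at distinct points $a_0,\dots,a_K$. Then for $\zeta\in\mathbb C$,

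$$
|F(\zeta)-p(\zeta)|\le\frac{\sup|F^{(K+1)}|}{(K+1)!}\prod_j|\zeta-a_j|,
$$

where the supremum is over the convex hull of $\zeta,a_0,\dots,a_K$.

**Counting zeros** [10]. If $F\not\equiv0$ is entire and $\psi$ is smooth with compact support, then, counting multiplicities,

$$
\sum_{F(\zeta)=0}\psi(\zeta)=\frac1{2\pi}\int_{\mathbb C}\log|F|\;\nabla^2\psi\;dA.\tag{5}
$$

**Hoeffding's inequality** [18]. The average of $n$ i.i.d. variables in $[-1,1]$ is within $\xi$ of its mean with probability at least $1-2e^{-n\xi^2/2}$.

## Appendix B. Proof of Theorem 1

Let $V$ be the finite-dimensional space of real functions on $(\operatorname{supp}\nu)^t$, modulo affine functions. Let $\mathcal S\subseteq V$ consist of all finite sums of the generators $\log\cosh(w^\top x+b)$. By Eq. (2), every element of $\mathcal S$ is the visible log-density of an RBM, since the visible biases and the normalization supply any affine part.

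**Claim.** For every $F\in V$ and all sufficiently large $N$, we have $N\|x\|_2^2+F\in\mathcal S$.

*Step 1: the generators span $V$.* Let $\mathcal L$ be a linear functional on $V$. Since $\log\cosh v=v-\log2+\log(1+e^{-2v})$,

$$
\lim_{b\to\infty}e^{2b}\,\mathcal L[\log\cosh(w^\top x+b)]=\mathcal L[e^{-2w^\top x}].\tag{6}
$$

Exponentials span all functions on a finite set. So if $\mathcal L$ vanishes on the generators, then $\mathcal L=0$.

*Step 2: $\mathcal S$ contains a ball.* Suppose $\mathcal L$ vanishes on every $\tanh(w^\top x+b)$. Then $\mathcal L[\log\cosh(w^\top x+b)]$ is constant in $b$, and the constant is zero by Eq. (6). Thus the functions $\tanh(w^\top x+b)$ span $V$. Choose pairs $(w_k,b_k)$ for which they form a basis. The inverse function theorem, applied to $(b_k)_k\mapsto\sum_k\log\cosh(w_k^\top x+b_k)$, shows that $\mathcal S$ contains a ball.

*Step 3: $\|x\|_2^2$ is interior to the convex cone of the generators.* Otherwise some $\mathcal L\ne0$ is nonnegative on the generators and has $\mathcal L[\|x\|_2^2]\le0$. The second derivative of $v\mapsto\int_{-B}^B\log\cosh(v+b)\,db$ is $\tanh(v+B)-\tanh(v-B)$, which tends to $2$ locally uniformly as $B\to\infty$. Since $\mathcal L$ kills affine functions,

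$$
\int_{\mathbb R}\mathcal L[\log\cosh(w^\top x+b)]\,db=\mathcal L[(w^\top x)^2].
$$

Averaging over a standard Gaussian $w$ turns the right side into $\mathcal L[\|x\|_2^2]\le0$. The integrand is continuous and nonnegative, so it vanishes for all $w,b$. This contradicts Step 1.

*Step 4: rounding.* By Step 3 there are finitely many generators $G_1,\dots,G_J$ whose cone has $\|x\|_2^2$ in its interior. Since $\mathcal S$ is closed under addition, Step 2 gives a ball in $\mathcal S$ with some center $G_0$ and radius greater than $\sum_{j\ge1}\|G_j\|$. For large $N$ we can write $N\|x\|_2^2+F-G_0=\sum_{j\ge1}a_jG_j$ with $a_j\ge0$. Then

$$
N\|x\|_2^2+F=\sum_{j\ge1}\lfloor a_j\rfloor G_j+\Big(G_0+\sum_{j\ge1}(a_j-\lfloor a_j\rfloor)G_j\Big)\in\mathcal S.
$$

This proves the claim. The argument also shows that one $N$ works for all $F$ in a bounded set.

*The reduction.* Choose $N$ that works for all functions bounded by $\log\frac1{1-\kappa}$. Let $\bar\nu\propto e^{Na^2}\nu$, and choose a nonzero function $\sigma:\operatorname{supp}\nu\to[-1,1]$ with $\int\sigma\,d\bar\nu=0$. Given a parity sample $y$, draw each $x_i$ independently from $(1+y_i\sigma)\bar\nu$. The law of $x$ is

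$$
\Big(1+\kappa\prod_{i\in T}\sigma(x_i)\Big)\bar\nu^{\otimes d}.
$$

Split the coordinates outside $T$ into blocks of size $t$. Apply the claim with $F=0$ on each such block, and with $F=\log(1+\kappa\prod_{i\in T}\sigma(x_i))$ on $T$. Discard hidden units with $w=0$.

The law of $x$ is now represented by a disjoint union of copies of two fixed RBMs. This union is $(\lambda,\alpha)$-bounded with constants independent of $d$ and $T$. Since $\sigma$ is nonconstant, its Markov graph is the clique on $T$. ∎

## Appendix C. Proof of Lemma 4

Fix $|z|\le\lambda$. The function $p(\zeta)=\int\Phi_\zeta(a)e^{za}\nu(da)$ is the orthogonal projection of $e^{za}$ onto the polynomials of degree at most $K$.

The residual $e^{za}-p(a)$ has at least $K+1$ zeros in $[-1,1]$. Suppose it had fewer. Multiply it by the polynomial whose simple roots are its sign changes. The product has constant sign, and its integral is zero by orthogonality. Hence the residual vanishes on $\operatorname{supp}\nu$, which has more than $K$ points, a contradiction.

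So $p$ interpolates $e^{za}$ at $K+1$ points of $[-1,1]$. For $|\zeta|\le R$ and $K\ge30\lambda R$, the remainder bound gives

$$
\Big|\int\Phi_\zeta(a)e^{za}\nu(da)-e^{\zeta z}\Big|\le\frac{(2\lambda R)^{K+1}e^{\lambda R}}{(K+1)!}\le4^{-K}e^{\lambda R}\le2^{-K}.\tag{7}
$$

By conditional independence,

$$
\mathbb E\prod_{i\in S}\Phi_{\zeta_i}(x_i)=\mathbb E\prod_{i\in S}\frac{\int\Phi_{\zeta_i}(a)e^{z_ia}\nu(da)}{Z(z_i)}.
$$

Replace the numerators by $e^{\zeta_iz_i}$ one at a time. Each numerator has absolute value at most $2e^{\lambda R}$, and each denominator is at least $e^{-\lambda}$. This gives the first error term.

Since the roots of $q_k$ lie in $[-1,1]$, we have $|q_k(\zeta)|\le(2R)^k$, and the coefficients of $q_k$ have $\ell_1$ norm at most $2^k$. The coefficients of $\Phi_\zeta$ therefore have $\ell_1$ norm at most $2(4R)^K/\tau_K$. This gives the second error term. ∎

## Appendix D. Proof of Lemma 5

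Since $\|y\|_\infty\le1$, we always have $a^\top z_S\le g_S(a)$. Hence $f_S(Ra)\le e^{Rg_S(a)+s\lambda}$.

The vector $y$ has at most $s\Delta$ coordinates. Given all other units, each has density at least $e^{-2\lambda}$ with respect to its base measure. So with probability at least $(pe^{-2\lambda})^{s\Delta}$, every $y_k$ is within $\beta$ of the sign of $(A^\top a)_k$, with either sign used at zero. On this event

$$
a^\top z_S\ge g_S(a)-\beta\|A^\top a\|_1\ge g_S(a)-s\lambda\beta.
$$

Therefore $f_S(Ra)\ge(pe^{-2\lambda})^{s\Delta}e^{-s\lambda}e^{R(g_S(a)-s\lambda\beta)}$. Taking logarithms proves the bound. For binary neighbors take $\beta=0$ and $p=1/2$. ∎

## Appendix E. Proof of Lemma 6

For fixed real $r$, associate with each pair $(w,b)$ its *base zero*

$$
\omega=\frac{\mathrm i\pi/2-\varphi(r)}{w_u}.
$$

It satisfies $|\omega|\le2\Delta$ and $\operatorname{Im}\omega\ge\pi/(2\lambda)$. The zeros of $\rho_\theta(\cdot,r)$ are the points $\operatorname{Re}\omega+\mathrm ij\operatorname{Im}\omega$, where $\omega$ runs over the base zeros of $\theta$ and $j$ over the odd integers.

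*Step 1: choosing $r$.* Map each pair to $v=(1,b,w_{S\setminus\{u\}})/w_u$. Inverting this map gives, for any two pairs,

$$
\|(w,b)-(w',b')\|_\infty\le2\lambda^2\|v-v'\|_\infty.
$$

The imaginary part of $\omega-\omega'$ is $\pi/2$ times the first coordinate of $v-v'$. The real part is an affine function $A(r)$ whose coefficients are, up to sign, the other coordinates. Let $M$ be the largest of these in absolute value.

For $r$ uniform in the cube and $t<1/2$, we have $\mathbb P(|A(r)|<tM)\le2|S|t$. Indeed, if some linear coefficient exceeds $M/(2|S|)$ in absolute value, condition on the other coordinates of $r$. If none does, then $|A|\ge M/2$ everywhere.

Take $t=1/(8\Delta^4)$. The two lists together contain at most $2\Delta$ pairs, so a union bound gives one $r$ for which any two of them satisfy

$$
\|(w,b)-(w',b')\|_\infty\le16\lambda^2\Delta^4\,|\omega-\omega'|.\tag{8}
$$

Fix this $r$, and write $\rho=\rho_\theta(\cdot,r)$ and $\tilde\rho=\rho_{\tilde\theta}(\cdot,r)$.

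*Step 2: comparing logarithms.* Since $\log(1+v)\le\Delta v^{1/\Delta}$ for $v\ge0$, on the disc $|\zeta|\le R$ we have

$$
\big|\log|\rho|-\log|\tilde\rho|\big|\le\Delta\delta^{1/\Delta}\big(|\rho|^{-1/\Delta}+|\tilde\rho|^{-1/\Delta}\big).
$$

By Eq. (4) and the inequality of arithmetic and geometric means,

$$
|\rho(\zeta)|^{-1/\Delta}\le e^{2\lambda R}\Big(1+\sum_k|\cosh(w_{k,u}\zeta+\varphi_k(r))|^{-1}\Big).
$$

The function $1/|\cosh|$ is integrable over a horizontal strip of height $\pi$, because its poles are simple and it decays exponentially. The image of the disc under $\zeta\mapsto w_{k,u}\zeta+\varphi_k(r)$ meets $O(\lambda R)$ such strips, and the change of variables costs at most $\alpha^{-2}$. The same holds for $\tilde\rho$. Hence

$$
\int_{|\zeta|\le R}\big|\log|\rho|-\log|\tilde\rho|\big|\,dA\le e^{\mathrm{poly}(\Delta)}\delta^{1/\Delta}.\tag{9}
$$

*Step 3: counting base zeros.* Fix $h\in(0,1]$. Pool the base zeros of both lists, link two of them when their distance is at most $2h$, and call the connected components clusters. Each cluster has diameter at most $4\Delta h$.

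Let $B$ be a fixed smooth function supported in the unit disc with $B(0)=1$. For a cluster $\mathcal C$, put

$$
\psi(\zeta)=1-\prod_{\omega\in\mathcal C}\big(1-B((\zeta-\omega)/h)\big).
$$

Then $\psi=1$ on $\mathcal C$ and $\psi=0$ at all other base zeros.

We remove the higher zeros by Möbius inversion. Let $\mu$ be the Möbius function. Let $\chi$ be a smooth cutoff with $\chi(y)=0$ for $y\le1/\lambda$ and $\chi(y)=1$ for $y\ge\pi/(2\lambda)$, whose first two derivatives are $O(\lambda^2)$. Define

$$
\psi^\sharp(x+\mathrm iy)=\chi(y)\sum_{j\ge1\text{ odd}}\mu(j)\,\psi(x+\mathrm ijy).
$$

Only $j\le\lambda(2\Delta+1)$ contribute. So $\psi^\sharp$ is smooth, is supported in $|\zeta|\le2\Delta+1<R$, and satisfies $|\nabla^2\psi^\sharp|\le\mathrm{poly}(\Delta)/h^2$. For a base zero $x+\mathrm iy$,

$$
\sum_{l\ge1\text{ odd}}\psi^\sharp(x+\mathrm ily)=\sum_{N\ge1\text{ odd}}\psi(x+\mathrm iNy)\sum_{j\mid N}\mu(j)=\psi(x+\mathrm iy).
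$$

Thus the sum of $\psi^\sharp$ over all zeros of $\rho$ is the number of base zeros of $\theta$ in $\mathcal C$, and likewise for $\tilde\theta$. By Eqs. (5) and (9), these two integers differ by at most $e^{\mathrm{poly}(\Delta)}h^{-2}\delta^{1/\Delta}$. They are equal once $\delta\le h^{2\Delta}e^{-\mathrm{poly}(\Delta)}$.

*Step 4: matching.* The lists therefore have the same length and can be matched within clusters. By Eq. (8), matched pairs differ by at most $\mathrm{poly}(\Delta)h$. Finally,

$$
\log\rho_\theta(1,0)=c_u+\sum_k\big[\log\cosh(w_{k,u}+b_k)-\log\cosh b_k\big]\ge-\lambda(\Delta+1).
$$

Since $\log\cosh$ is $1$-Lipschitz, this gives $|c_u-\tilde c_u|\le\mathrm{poly}(\Delta)h+e^{\lambda(\Delta+1)}\delta$. Taking $h=\epsilon/\mathrm{poly}(\Delta)$ completes the proof. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 7

**Theorem 3.** Apply Lemma 4 with $s\le\Delta^2$ and $R=64\Delta^2$. For large $C_0$, its first term is at most $\delta_1/2$. Its second term is at most $\delta_1/2$ for some $\xi=(\tau_K/2^K)^{\mathrm{poly}(\Delta)}$. There are at most $(d(K+1))^{\Delta^2}$ relevant monomials. By Hoeffding's inequality, with probability at least $1-\eta$,

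$$
|\hat f_S(\zeta)-f_S(\zeta)|\le\delta_1\qquad\text{for all }|S|\le\Delta^2,\ \|\zeta\|_\infty\le R.
$$

We work on this event, which also covers sets $S$ chosen from the data.

For a pair of units, $f_S(Ra)\ge e^{-4\lambda R}\ge2\delta_1$. So replacing $f_S$ by $\hat f_S$ changes $R^{-1}\log f_S(Ra)$ by at most $(\log2)/R\le\alpha/16$. The error in Lemma 5 is at most $8\lambda\Delta/R\le\alpha/16$. The coefficients in Eq. (3) have absolute sum $3$, so $|\hat T_{ij}-T_{ij}|\le3\alpha/8$. Step 2 therefore finds every set $S$ exactly.

On $\Omega$ we have $f_S(0,r)\ge e^{-2\lambda\Delta^2}$ and $|f_S|\le e^{\mathrm{poly}(\Delta)}$. Hence $|\hat\rho-\rho_{\theta^*}|\le e^{\mathrm{poly}(\Delta)}\delta_1$ for the true local parameter $\theta^*$. For each list length, $\rho_\theta(\zeta,r)$ is $e^{\mathrm{poly}(\Delta)}$-Lipschitz in $(\theta,\zeta,r)$. Comparing $\hat\theta_u$ with the net point nearest to $\theta^*$ gives

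$$
\sup_\Omega|\rho_{\hat\theta_u}-\rho_{\theta^*}|\le e^{\mathrm{poly}(\Delta)}\delta_1\le\delta.
$$

By Lemma 6, $\hat\theta_u$ has the right number of hidden units and is within $\epsilon$ of $\theta^*$. Since $\epsilon<\alpha$, the supports of matched units agree. Step 4 thus outputs every hidden unit exactly once.

The nets have size $(2/\epsilon)^{\mathrm{poly}(\Delta)}$. The algorithm handles $O(d^2)$ pairs and $d$ neighborhoods, each in time $O(Qn)$. ∎

**Corollary 7.** For finite support, apply Theorem 1. For infinite support, it suffices to show that two visible units are adjacent in the Markov graph exactly when they share a hidden unit.

If they share none, Eq. (2) shows that they are conditionally independent. Suppose $i$ and $j$ share one, and fix any values of the other visible units. What remains is an RBM on $x_i,x_j$ with shifted hidden biases.

If $x_i$ and $x_j$ were independent in this RBM, then $f_{\{i,j\}}=f_{\{i\}}f_{\{j\}}$ on $(\operatorname{supp}\nu)^2$. The support has an accumulation point, so the identity would hold on $\mathbb C^2$. Letting $R\to\infty$ in Lemma 5 would give $g_{\{i,j\}}(a)=g_{\{i\}}(a_i)+g_{\{j\}}(a_j)$. Then $T_{ij}=0$, which contradicts Eq. (3). ∎

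## Appendix G. Proof of Theorem 8

All constants below depend only on $\lambda,\alpha,\gamma,\nu$. Run Algorithm 1 with a small constant accuracy. This fixes the graph and gives an initial estimate of each local parameter $\theta^*$. For each $u$, define the conditional loss and its excess risk by

$$
\ell_\theta(x_u,r)=-\log\frac{\rho_\theta(x_u,r)}{\int\rho_\theta(a,r)\nu(da)},\qquad D(\theta)=\mathbb E[\ell_\theta-\ell_{\theta^*}].
$$

The integral is a combination of at most $2^\Delta$ values of $Z$, so it takes constant time to compute.

*Curvature.* The gradient of $D$ vanishes at $\theta^*$. Its second derivative there in a direction $v$ is $\mathbb E\operatorname{Var}(\Psi_v\mid r)$, where

$$
\Psi_v(x)=v_0x_u+\sum_kL_k(x)\tanh(w_k^\top x+b_k)
$$

and the real affine functions $L_k$ have the remaining entries of $v$ as coefficients. The density of $x_S$ is at least $e^{-2\lambda|S|}$, and a conditional variance is a minimum of squared errors. Therefore

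$$
\mathbb E\operatorname{Var}(\Psi_v\mid r)\ge e^{-2\lambda|S|}\int\operatorname{Var}_\nu\big(\Psi_v(\cdot,r)\big)\,\nu^{S\setminus\{u\}}(dr).\tag{10}
$$

We claim that the right side is positive for $v\ne0$. If it is zero, then $\Psi_v$ does not depend on $x_u$ on $(\operatorname{supp}\nu)^S$. By analyticity, for every real $r$ the meromorphic function $\Psi_v(\cdot,r)$ is constant.

Suppose some $L_k\not\equiv0$, and among such $k$ choose one with the largest $w_{k,u}$. For generic $r$, its base zero $\omega_k(r)$ is not a pole of any other nonzero term. A term with smaller $w_{l,u}$ has its poles farther from the real axis. A term with equal $w_{l,u}$ has $\varphi_l\not\equiv\varphi_k$, by separation.

Thus $L_k(\omega_k(r),r)=0$ for generic $r$. Taking imaginary parts shows that $L_k$ does not involve $x_u$, and then $L_k\equiv0$, a contradiction. So all $L_k$ vanish, and then $v_0=0$. This proves the claim.

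The right side of Eq. (10) is continuous in $(\theta^*,v)$ and does not involve the rest of the network. The separated local parameters form a compact set, and the third derivatives of $\ell_\theta$ are uniformly bounded near this set. Hence there are positive constants $h_0,c_1,C_1$ such that

$$
c_1\|\theta-\theta^*\|_\infty^2\le D(\theta)\le C_1\|\theta-\theta^*\|_\infty^2\qquad\text{when }\|\theta-\theta^*\|_\infty\le2h_0.
$$

We take the initial accuracy to be at most $h_0$.

*Refinement.* Suppose the current estimate has error at most $h\le h_0$. Cover the box of radius $h$ around it by a grid of mesh $h\sqrt{c_1/(8C_1)}$, which has a constant number of points. Choose the grid point with the least empirical loss on a fresh batch.

On the box, $|\ell_\theta-\ell_{\theta^*}|=O(h)$. So a batch of $Ch^{-2}\log(d/(\epsilon\eta))$ samples estimates every $D(\theta)$ on the grid within $c_1h^2/16$. By a union bound this holds for all $u$ and all rounds with the required probability. The chosen point has $D\le c_1h^2/4$, so its error is at most $h/2$.

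Repeat until $h\le\epsilon$. The batch sizes form a geometric series, which gives the stated bounds.

Finally, the RBM has $O(\Delta d)$ parameters on its graph. Estimating each within $\epsilon/(Cd)$ changes the log-density by at most $\epsilon$ everywhere, which gives the total variation guarantee. ∎

## Appendix H. Proof of Theorem 9

The matrices $W^\ell$ are injective, so every layer has at most $d$ units. Put $W^0=0$ and $W^{L+1}=0$.

Say that level $\ell$ is *known to precision $(D,\xi)$* if we have the following:

- an estimate $\hat W^\ell$ with the exact support and entrywise error at most $\xi$;
- a routine that returns, within $\xi$, the mean of any requested monomial of degree at most $D$ in $x^0,\dots,x^\ell$.

By Hoeffding's inequality, $C\log d$ samples make level $0$ known to any fixed precision, with probability at least $1-1/(2d)$.

We show that any desired precision at level $\ell+1$, and any desired accuracy for $c^\ell$, follow from a sufficient precision at level $\ell$. The required precision will not depend on $d$. We can then choose the precisions from the top down and run the procedure once from the bottom up.

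*Step 1: the growth rate.* Let $S$ lie in layer $\ell$, with $|S|\le\Delta^2$. Extending $a$ by zeros,

$$
g_S(a)=(c^\ell)^\top a+\|W^\ell a\|_1+\|(W^{\ell+1})^\top a\|_1.
$$

Since $\pm1\in\operatorname{supp}\nu$, Lemma 5 applies for every $\beta>0$ with some $p>0$. Choose $\beta$ small, then $R$ large, and then $K$ and $\xi$ in Lemma 4. Because $f_S(Ra)\ge e^{-2\lambda R|S|}$, we obtain $g_S$ to any desired uniform accuracy on the cube.

Subtracting $\|\hat W^\ell a\|_1$ adds an error of at most $\Delta^3\xi$. So we obtain, to any desired accuracy,

$$
g_S^+(a)=(c^\ell)^\top a+\|(W^{\ell+1})^\top a\|_1.
$$

Eq. (3), applied to $g^+$, then finds exactly which pairs in layer $\ell$ share a neighbor in layer $\ell+1$.

*Step 2: the weights.* Fix $u$ in layer $\ell$, and let $S$ consist of $u$ and the units that share an upper neighbor with it. Let $\mathcal K$ be the compact set of pairs $(c,A)$ with these properties:

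- $c\in[-\lambda,\lambda]^S$;
- $A$ is an $|S|\times\Delta^3$ matrix whose entries are zero or have absolute value in $[\alpha,\lambda]$;
- the submatrix $A'$ of columns with nonzero $u$-entry satisfies $\|A'y\|_\infty\ge\gamma\|y\|_\infty$ for all $y$.

The true local parameters, padded with zero columns, lie in $\mathcal K$. Indeed, every column of $W^{\ell+1}$ through $u$ is supported in $S$.

The function $c^\top a+\|A^\top a\|_1$ determines $c$, by its odd part. It also determines the columns of $A'$ up to order and sign. Such a column $w$ is parallel to no other nonzero column of $A$, so the gradient jumps by exactly $\pm2w$ across $w^\perp$. These are the only jumps with a nonzero $u$-entry.

By compactness, for every $\epsilon'>0$ there is $\delta'>0$ such that two elements of $\mathcal K$ whose functions are $\delta'$-close on the cube have $(c,A')$ within $\epsilon'$, up to order and sign. Otherwise a convergent sequence of counterexamples, whose zero patterns are eventually constant, would contradict the previous paragraph.

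A search over a finite net of $\mathcal K$ therefore recovers $c_u^\ell$ and the columns through $u$ within $\epsilon'$. For $\epsilon'<\alpha$ the supports are exact. We keep each column at the smallest index of its support. This fixes the order and signs of the units in layer $\ell+1$, which is permitted because $\nu$ is symmetric. For $\ell=L$ this step gives $c^L$ and we stop.

*Step 3: expressing the next layer.* Write $W=W^{\ell+1}$, and take $\xi\le\epsilon'$. By duality, the conditioning assumption gives for each $k$ a vector $v$ with $W^\top v=e_k$ and $\|v\|_1\le1/\gamma$. Also $\|(\hat W-W)^\top v\|_1\le\Delta\epsilon'\|v\|_1$ for every $v$. So linear programming finds $v_k$ with

$$
\|v_k\|_1\le1/\gamma,\qquad\|\hat W^\top v_k-e_k\|_1\le\Delta\epsilon'/\gamma.
$$

The fields of layer $\ell$ are $z=c^\ell+(W^\ell)^\top x^{\ell-1}+Wx^{\ell+1}$. Hence, in every configuration,

$$
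x_k^{\ell+1}=v_k^\top\big(z-\hat c^\ell-(\hat W^\ell)^\top x^{\ell-1}\big)+O(\Delta\epsilon'/\gamma).\tag{11}
$$

Substitute Eq. (11) into a requested monomial of degree at most $D'$. The error tends to zero with $\epsilon'$, uniformly in $d$. The result is a linear combination, with coefficients of $\ell_1$ norm at most $C^{D'}$, of terms

$$
M\prod_{i\in I}z_i^{s_i}(x_i^\ell)^{t_i},\tag{12}
$$

where $M$ is a monomial in the layers below $\ell$ and the total degree is at most $D'$.

*Step 4: eliminating the fields.* By the Stone–Weierstrass theorem, the exponentials $e^{\zeta z}$ with real $\zeta$ span a dense subspace of $C[-\lambda,\lambda]$. Together with Eq. (7), and after dividing by $Z(z)$, this shows that the functions $z\mapsto\int\psi\,d\nu_z$, with $\psi$ a polynomial, are dense too. So we can choose polynomials $\psi_{s,t}$ for which

$$
\sup_{|z|\le\lambda}\Big|\int\psi_{s,t}\,d\nu_z-z^s\int a^t\,\nu_z(da)\Big|
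$$

is as small as we wish.

Condition on all layers other than $\ell$. Then $M$ and $z$ are fixed, and the $x_i^\ell$ are independent with laws $\nu_{z_i}$. The mean of (12) is therefore approximated, to any desired accuracy, by the mean of $M\prod_{i\in I}\psi_{s_i,t_i}(x_i^\ell)$. This polynomial involves only the layers up to $\ell$, and its degree and coefficients are bounded independently of $d$. The routine for level $\ell$ estimates its mean.

We do not enumerate the terms (12). We sample them, choosing one summand from each linear factor with probability proportional to its absolute coefficient, and we reweight by the signs and the $\ell_1$ norms. The reweighted values are bounded by a constant, so $C\log d$ draws give the desired accuracy. This is the routine for level $\ell+1$.

*Cost.* A call at level $\ell+1$ makes $C\log d$ calls at level $\ell$. Steps 1 and 2 make $Cd^2$ calls per level, so the total number of calls is at most $Cd^2(\log d)^L\le C'd^3$. By Hoeffding's inequality and a union bound, all sampled averages are accurate with probability at least $1-1/(2d)$. The remaining work consists of at most $Ld$ linear programs, each with $O(d)$ variables and constraints. The total time is $Cd^{O(1)}$ with an absolute exponent. ∎
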